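# Greedy Steps Cannot Attain 1 − 1/e for Subset Selection over a Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

When a ground set is too large to enumerate, subset selection relies on greedy steps, which propose an item of approximately largest marginal gain. For monotone submodular objectives, steps of mean quality $\mu$ give the ratio $1-e^{-\mu}$ under a size constraint, but the known guarantee under a matroid constraint is $\mu/(1+\mu)$. We prove that a loss is inherent in the steps themselves. No randomized algorithm using a sublinear number of greedy steps and value queries attains $1-e^{-\mu}$ on partition matroids. For exact steps, none attains $0.618$. The impossibility persists when a step maximizes any weighted average of marginal gains over $m$ arbitrary sets. For fixed $\mu$, coming within $\varepsilon$ of $1-e^{-\mu}$ requires $m=2^{\Omega(1/\sqrt\varepsilon)}$, and $m=2^{O(1/\varepsilon)}$ suffices.

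## 1 Introduction

Subset selection asks for a feasible subset of $n$ items that maximizes an objective $f$, which we take to be monotone and submodular. The greedy algorithm has ratio $1-1/e$ under a size constraint [Nemhauser *et al.*, 1978] and $1/2$ under a matroid constraint [Fisher *et al.*, 1978]. The ratio $1-1/e$ for matroids came decades later, through continuous greedy [Calinescu *et al.*, 2011] and non-oblivious local search [Filmus and Ward, 2014; Buchbinder and Feldman, 2024].

Often, however, the items cannot be examined one by one. An item may be a route or a packing of a bin, and the only access to good items is a subroutine that approximately maximizes the marginal gain. Goundan and Schulz [2007] analyzed greedy algorithms with such an *incremental oracle*. Hassidim and Singer [2017] let its quality be random with mean $\mu$, and Qian *et al.* [2018] extended their analysis to more general objectives and constraints. These results share a discrepancy: the guarantee is $1-e^{-\mu}$ for a size constraint and $\mu/(1+\mu)$ for a matroid.

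Is this a weakness of the greedy algorithm, or of the greedy step? A better algorithm could restart, swap items, ask about infeasible sets, and finally optimize exactly over every item it has been shown. There is some room for improvement: with exact steps, visiting the parts of a partition matroid in random order gives a ratio between $0.5096$ and $19/33$ [Buchbinder *et al.*, 2019]. That upper bound concerns a single algorithm. We know of no earlier bound below $1-e^{-\mu}$ for all algorithms built from greedy steps.

We prove such bounds. We also allow a step to have *width* $m$, meaning that it maximizes a weighted sum of marginal gains over $m$ sets. The algorithms that approach $1-1/e$ choose their items by steps of this kind. Our upper bounds on the ratio hold for every algorithm making $o(n)$ steps and value queries.

- With ordinary steps, the optimal ratio is $1-e^{-\mu}-\Theta(\mu^2)$. For $\mu=1$ it is below $0.618$ (**Theorem 1**).
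- With steps of width $m$ on arbitrary sets, the ratio is at most $1-e^{-\mu}-\Omega(\mu^3/\ln^2(2m))$ (**Theorem 2**). This is the main result: no bounded width suffices.
- Steps on the unions of $\ell$ blocks of a solution give $1-e^{-\mu}-O(\mu^2/\ell)$ on every matroid, without value queries (**Theorem 3**). For such steps, the dependence on $\ell$ is optimal (**Theorem 4**).

The impossibility proofs construct a finite pool of decoy items. Every greedy step has a valid answer in the pool, but every feasible subset of the pool is poor.

## 2 Preliminaries

Let $f:2^V\to\mathbb R^+$ be monotone and submodular, with $f(\emptyset)=0$ and $|V|=n$. Write $f_S(v)=f(S\cup v)-f(S)$, $[k]=\{1,\dots,k\}$ and $z_+=\max\{z,0\}$. Given a matroid $(V,\mathcal I)$ of rank $k$, let $OPT=\max_{S\in\mathcal I}f(S)$. Our hard instances are partition matroids, in which an independent set has at most one item from each of $k$ parts.

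**Definition 1** (Stochastic Greedy Step). *A step of width $m$ specifies a nonempty candidate set $U\subseteq V$, sets $S_1,\dots,S_m\subseteq V$ and weights $c_1,\dots,c_m\ge0$. These define the score*
$$\sigma(v)=\sum\nolimits_{a=1}^m c_af_{S_a}(v).$$
*A value $\xi\in(0,1]$ is drawn independently from a distribution $\mathcal D$ with mean $\mu$. The step returns an arbitrary $v\in U$ with $\sigma(v)\ge\xi\max_{u\in U}\sigma(u)$.*

A step is *ordinary* if $m=1$ and every candidate $v$ satisfies $v\notin S_1$ and $S_1\cup v\in\mathcal I$. This includes the step of STOCHASTIC-GENERAL-GREEDY [Qian *et al.*, 2018]. In an *$\ell$-block step*, one independent set is partitioned into $\ell$ possibly empty blocks, and each $S_a$ is a union of blocks. Its width can be taken to be at most $2^\ell$.

An algorithm knows the matroid and $\mu$. It may be randomized and adaptive, and its computation is unlimited. It accesses $f$ through *queries*, each of which is a step or an evaluation of $f$ on an arbitrary set.

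**Definition 2** (Optimal Ratio). *The optimal ratio of a class of steps is the supremum of the $\rho$ for which some algorithm using this class*

1. *makes $o(n)$ queries for each fixed rank, and*
2. *returns $S\in\mathcal I$ with $\mathbb E[f(S)]\ge\rho\cdot OPT$, for every instance, every $\mathcal D$ of mean $\mu$, and all valid answers.*

*We denote it by $R_{\rm ord}(\mu)$ for ordinary steps, $R_m(\mu)$ for width $m$, and $R^{\rm blk}_\ell(\mu)$ for $\ell$-block steps.*

We now describe the decoys. Each decoy in part $i$ carries a *type* from a finite set $\mathcal T_i$, and we identify a set of decoys with its multiset of types. Let $\mathcal T$ be the disjoint union of the $\mathcal T_i$.

A function $w$ on multisets is *residual* if it is nonnegative and nonincreasing, and each decrement $w(S)-w(S+\tau)$ is nonincreasing in $S$. A product $ww'$ of residual functions is residual, because its decrement is
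$$w(S)\,[w'(S)-w'(S+\tau)]+w'(S+\tau)\,[w(S)-w(S+\tau)].$$

**Definition 3** (Trap). *A $\rho$-trap for a class of steps consists of type sets and residual functions $w_1,\dots,w_k$ with $w_j(\emptyset)=1$. Their mean $\bar w=\frac1k\sum_jw_j$ must satisfy:*

*(T1) $1-\bar w(S)\le\rho$ whenever $S$ has exactly one type from each part.*

*(T2) For every step in the class and every part $i$ containing a candidate, some $\tau\in\mathcal T_i$ satisfies*
$$k\,\big(\bar w(S_a)-\bar w(S_a+\tau)\big)\ge\mu\,w_i(S_a)\qquad\text{for all }a.$$

The quantity $w_i(S)/k$ will be the marginal gain of an optimal item hidden in part $i$.

**Lemma 1.** *If a class of steps of bounded width has a $\rho$-trap, then its optimal ratio is at most $\rho$.*

*Proof.* Let $m$ bound the width and let $\xi\equiv\mu$. Fix an integer $M>k$ and multiply every $w_j(S)$ by $(1-|S|/M)_+$. The functions remain residual and (T2) is preserved, while (T1) holds with $\rho+k/M$.

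Take $k$ parts of size $n/k$, and give each item an independent uniform type of its part. Independently, choose a uniform item $o_j$ from each part $j$, and let $O=\{o_1,\dots,o_k\}$. Define
$$f^0(X)=1-\bar w(X),\qquad f(X)=1-\frac1k\sum_{j=1}^k\mathbf 1[o_j\notin X]\;w_j(X\setminus O).$$
By the product rule above, $f$ is monotone and submodular. Also $f(\emptyset)=0$ and $OPT=f(O)=1$. Call a set *small* if its size is below $M+k$. Both functions equal $1$ on all other sets.

Run an algorithm with $q$ queries on $f^0$, revealing types only as follows.

- Reveal the items of each small set that is evaluated or used as an $S_a$, and those of the output.
- In a step, scan the candidates of each part that lie outside the small $S_a$, in a fixed order. Stop when every type of the part has appeared or no candidate remains.

Every unscanned candidate outside the small $S_a$ has the same score as a scanned one. We can therefore answer with the first exact maximizer, which is a revealed item.

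This run depends only on the algorithm's coins and the revealed types, so unrevealed types remain independent and uniform. Each query reveals at most $m(M+k)+\sum_i|\mathcal T_i|^2$ new items in expectation. Since $O$ is independent of the run, some item of $O$ is revealed with probability $O((q+1)/n)$.

Suppose none is revealed. Then all evaluations agree with $f$, and items outside $O$ have the same scores under $f$ and $f^0$. If $o_i$ is a candidate, the scan of part $i$ stopped before reaching it, and hence found the type given by (T2). The score of that item is at least $\mu$ times the score of $o_i$ under $f$. Thus every answer is valid for $f$. By (T1) and monotonicity, the output has value at most $\rho+k/M$.

On $f$, let each step give its $f^0$-answer when that is valid, and an exact maximizer otherwise. The expected output value is at most $\rho+k/M+O((q+1)/n)$, and so the same holds for some fixed instance. Let $n\to\infty$ and then $M\to\infty$. □

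## 3 Ordinary Steps

We begin with an explicit trap. Each decoy targets a part and consumes some of the value of its hidden item. Targeting a part that is still empty earns an extra gain, which is taken back when that part is filled.

Set $q=\lceil3/\mu\rceil$ and $\Delta=1/(\mu q)\in[1/4,1/3]$, and let
$$\rho_\mu=1-\frac{1+(1-\mu)\Delta}{e^{\mu(1-\Delta)}+(1+\mu)\Delta}.$$

**Lemma 2.** *For all large $k$, ordinary steps have a $(\rho_\mu+2/k)$-trap.*

*Proof.* Let $s=\mu/(e^{\mu(1-\Delta)}+(1+\mu)\Delta)$ and $\theta=s\Delta$, so that $\mu\theta q=s$. Define $E(0)=0$ and $E'(t)=s\,e^{\mu(1-\Delta-t)_+}$. Then $E'$ is nonincreasing and 1-Lipschitz, and $s\le E'\le1$. For $t\in[0,1]$,
$$\mu(1-E(t))=E'(t)+\theta+\mu\min\{\theta,\,s(1-t)\},\tag{1}$$
since the two sides agree at $0$ and have the same derivative for $t\ne1-\Delta$.

The types of part $i$ are the pairs $(i,j)$ with *target* $j\in[k]$. For a multiset $S$, let $t=|S|/k$, let $d_j$ count its members with target $j$, and let $n_j$ count its members in part $j$. Define
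$$u_j=\min\{q,d_j\},\qquad G=E(t)-st+\frac{2t}k+\frac{\mu\theta}k\sum_j\min\{q,\,d_j+qn_j\},$$
$$w_j=(1-\theta u_j-G)_+.$$
The function $\theta u_j+G$ is a sum of nondecreasing concave functions of nonnegative linear forms, so $w_j$ is residual. Clearly $w_j(\emptyset)=1$.

For independent $S$,
$$G=E(t)+\frac{2t}k+\frac{\mu\theta}k\sum_{j:\,n_j=0}u_j\le E(1)+\frac2k.\tag{2}$$
By Eq. (1), $1-E(1)=\theta q+\theta/\mu$. So for $k\ge2\mu/\theta$, the truncation in $w_j$ is inactive on independent sets. On a basis,
$$1-\bar w\le\theta+E(1)+2/k=\rho_\mu+2/k,$$
which is (T1).

For (T2), let $S$ be independent with $n_i=0$. We use $k(E(t+1/k)-E(t))\ge E'(t)-1/k$.

Suppose first that some $j\ne i$ has $n_j=0$ and $d_j<q$, and take $\tau=(i,j)$. By Eqs. (2) and (1),
$$k(\bar w(S)-\bar w(S+\tau))\ge E'(t)+\theta+\mu\theta-\mu\theta u_i\ge\mu(1-E(t)-\theta u_i)\ge\mu w_i(S).$$

Otherwise every empty part other than $i$ has $u_j=q$, so $G\ge E(t)+s(1-t-1/k)$. Since $|S|<k$, some $j$ has $d_j=0$. With $\tau=(i,j)$,
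$$k(\bar w(S)-\bar w(S+\tau))\ge E'(t)+\frac1k+\theta-\mu\theta u_i\ge\mu(1-G-\theta u_i)=\mu w_i(S),$$
again by Eq. (1). □

**Theorem 1.** *For every $\mu\in(0,1]$,*
$$\frac\mu{1+\mu}\le R_{\rm ord}(\mu)\le\rho_\mu\le1-e^{-\mu}-\frac{\mu^2}{1000}.$$
*In particular, $R_{\rm ord}(1)\le1-1/(e^{2/3}+2/3)<0.618$.*

*Proof.* The first inequality is the guarantee of stochastic greedy on a matroid [Hassidim and Singer, 2017; Qian *et al.*, 2018]. The second follows from Lemmas 1 and 2.

For the third, write $1-e^{-\mu}-\rho_\mu$ as a fraction with denominator $e^\mu(e^{\mu(1-\Delta)}+(1+\mu)\Delta)<10$. Using $1-e^{-z}\ge z-z^2/2$, its numerator is
$$e^\mu\big(1-e^{-\mu\Delta}+(1-\mu)\Delta\big)-(1+\mu)\Delta\ \ge\ \frac{\Delta\mu^2}2(1-e\Delta)\ \ge\ \frac{\mu^2}{100}.\qquad□$$

**Remark 1.** *Since $1-e^{-\mu}-\mu/(1+\mu)\le\mu^2/2$, the loss of stochastic greedy relative to $1-e^{-\mu}$ is unavoidable up to an absolute constant factor.*

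## 4 Steps of Bounded Width

A single decoy must now match the hidden item on $m$ sets at once, and these sets may leave different parts empty. We therefore equip each decoy with a smooth map that predicts which parts are occupied. Lemma 3 constructs these maps, and Lemma 4 turns them into a trap.

Two tools are standard: log-sum-exp smoothing [Nesterov, 2005], and obtaining submodular functions from smooth functions whose derivatives have the right signs [Mirrokni *et al.*, 2008].

The *profile* of $S$ is the vector $y\in\mathbb R^k$ in which $ky_j$ is the number of members of $S$ in part $j$.

**Definition 4** (Predictor). *An $L$-predictor is a smooth map $H:\mathbb R^k\to\mathbb R^k$ with $\sum_jH_j\equiv0$, such that each $H_j$ and its first and second partial derivatives are bounded by $L$ in absolute value on $\{y\ge0:\|y\|_1\le3\}$. It* fits *a profile $y$ with $t=\|y\|_1$ if*
$$\langle y,H(y)\rangle\ge t(1-t)-\tfrac1{12}.$$

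**Lemma 3.** *For every $k$ and $m$, there is a finite family of $L$-predictors, with $L=O(\ln^2(2m))$ independent of $k$, such that any $m$ profiles are all fitted by one member.*

*Proof.* Let the profiles be $y^1,\dots,y^m$. Let $A_a$ be the support of $y^a$, let $t_a=\|y^a\|_1$, and put $b^a=\mathbf 1_{A_a}-(|A_a|/k)\mathbf 1$. Nonzero entries of a profile are at least $1/k$, so $|A_a|/k\le t_a$ and
$$\langle y^a,b^a\rangle=t_a(1-|A_a|/k)\ge t_a(1-t_a).$$

With $\kappa=12\ln(2m)$, define
$$\pi_a(y)=\frac{e^{\kappa\langle y,b^a\rangle}}{\sum_{a'}e^{\kappa\langle y,b^{a'}\rangle}},\qquad H(y)=\sum_a\pi_a(y)\,b^a.$$
The entropy of $\pi$ is at most $\ln m$. Hence
$$\langle y,H(y)\rangle=\frac1\kappa\ln\sum_ae^{\kappa\langle y,b^a\rangle}+\frac1\kappa\sum_a\pi_a\ln\pi_a\ge\max_a\langle y,b^a\rangle-\frac1{12},$$
so $H$ fits every $y^a$.

Each $b^a$ has zero sum and entries in $[-1,1]$. The first derivatives of $H$ are $\kappa$ times covariances of these entries under $\pi$. The second derivatives are $\kappa^2$ times their joint third central moments. Thus $L=8\kappa^2$ works. The family is finite because $H$ depends only on $A_1,\dots,A_m$. □

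**Lemma 4.** *Consider a class of steps of width at most $m$, and let $L\ge1$. Suppose that for every $k$ there is a finite family of $L$-predictors such that the profiles of each step are all fitted by one member. Then the class has a $(1-e^{-\mu}-c\mu^3/L)$-trap with $k=O(L/\mu^3)$, where $c>0$ is an absolute constant.*

*Proof.* **Types.** Let $D=2mk$. A type $\tau=(i,r,W,H)$ consists of

- a part $i\in[k]$,
- a *tag* $r\in[D^2+1]$,
- a set $W$ of at most $D$ tags, which it *watches*, and
- a predictor $H$ from the family.

Represent a multiset by its vector of multiplicities divided by $k$. We define the functions on all real vectors $x\ge0$ indexed by $\mathcal T$. Let $t=\|x\|_1$, and let $y_j$ be the total of $x$ over types in part $j$. Define $y^W$ in the same way, counting only types whose tag is in $W$.

**Functions.** Put $\psi(t)=t^2/2-t^3/3-t/12$, so that $\psi'(t)=t(1-t)-1/12$ and $\psi(1)=1/12$. Define
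$$Z(x)=\sum_{\tau\in\mathcal T}x_\tau\,H^\tau\big(y^{W_\tau}\big)\in\mathbb R^k,\qquad Q_j=Z_j-\mu\langle y,Z\rangle+\mu\psi(t).$$
The coordinates of $Z$ sum to zero, so the mean of the $Q_j$ is
$$\bar Q=-\mu\langle y,Z\rangle+\mu\psi(t),\qquad\text{and}\qquad Q_j=\bar Q+Z_j.\tag{3}$$

Fix a smooth nonincreasing $\chi$ with $\chi(t)=1$ for $t\le2$, $\chi(t)=0$ for $t\ge3$, and $|\chi'|\le2$.

Each partial derivative of $H^\tau(y^{W_\tau})$ with respect to $x$ is either zero or a partial derivative of $H^\tau$. So for $t\le3$, the function $Z_j$ and its first and second partial derivatives are bounded by $5L$. Those of $\langle y,Z\rangle$ are bounded by $25L$. Consequently $\chi(t)Q_j$ and its first and second partial derivatives are bounded by $CL$ for all $x\ge0$, where $C\ge1$ is an absolute constant.

Set
$$\eta=\frac{\mu^2}{100CL},\qquad\delta=\frac{\eta\mu}{48},\qquad k=\lceil5/\delta\rceil.$$
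Define $\Lambda(0)=0$ and $\Lambda'(t)=\mu+\delta+\frac{\mu^2}4(1-\chi(t+1))$. Finally, let
$$p_j=1+\eta\chi(t)Q_j,\qquad w_j=e^{-\Lambda(t)}p_j.$$
We will use the bounds
$$|p_j-1|,\ |\partial_\tau p_j|,\ |\partial_\tau\partial_{\tau'}p_j|\le\frac{\mu^2}{100},\qquad\mu\le\Lambda'\le2\mu,\qquad0\le\Lambda''\le\frac{\mu^2}2.\tag{4}$$

**The functions are residual.** We have $w_j>0$ and $w_j(0)=1$. By Eq. (4),
$$e^\Lambda\partial_\tau w_j=-\Lambda'p_j+\partial_\tau p_j<0,$$
$$e^\Lambda\partial_\tau\partial_{\tau'}w_j=(\Lambda'^2-\Lambda'')p_j-\Lambda'(\partial_\tau p_j+\partial_{\tau'}p_j)+\partial_\tau\partial_{\tau'}p_j\in[0,5].\tag{5}$$
In Eq. (5), the first term lies between $0.49\mu^2$ and $4.04$, and the others total at most $0.05\mu^2$ in absolute value. This includes $\tau=\tau'$. Integrating shows that $w_j$ is residual on multisets.

**Property (T1).** Every basis has $y=\mathbf 1/k$, and hence $\langle y,Z\rangle=0$. Therefore all bases have the same value of $\bar w$, namely
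$$\bar w=e^{-\mu-\delta}(1+\eta\mu/12)=e^{-\mu-\delta}(1+4\delta)\ge e^{-\mu}+2\delta/e.$$
This gives (T1), since $\delta=\mu^3/(4800CL)$.

**Property (T2).** Fix a step and a part $i$. The multisets $S_a$ of size at most $2k$ have at most $D$ members in total. Let $W$ be the set of their tags. These members watch at most $D^2$ tags, so some tag $r$ is watched by none of them. Let $H$ fit the profiles of the step, and take $\tau=(i,r,W,H)$. We claim that, at the vector $x$ of each $S_a$,
$$-e^\Lambda\partial_\tau\bar w=\Lambda'\bar p-\partial_\tau\bar p\ \ge\ \mu p_i+\delta/2,\tag{6}$$
where $\bar p$ is the mean of the $p_j$.

Suppose $t\le2$. Then $y^W=y$, and no member of $S_a$ watches $r$. Hence $\partial_\tau Z=H(y)$. Since $H$ fits $y$, Eq. (3) gives
$$-\partial_\tau\bar Q=\mu\big(Z_i+\langle y,H(y)\rangle-\psi'(t)\big)\ge\mu Z_i.$$
Here $\chi=1$ and $\chi'=0$, so
$$\Lambda'\bar p-\partial_\tau\bar p\ge(\mu+\delta)\bar p+\eta\mu Z_i=\mu p_i+\delta\bar p\ge\mu p_i+\delta/2.$$

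Suppose $t>2$. Then $\Lambda'=\mu+\delta+\mu^2/4$, and Eq. (4) alone gives
$$\Lambda'\bar p-\partial_\tau\bar p-\mu p_i\ge0.99\,(\delta+\mu^2/4)-0.03\mu^2\ge\delta/2.$$

This proves Eq. (6). Adding one item of type $\tau$ increases $x_\tau$ by $1/k$. By Taylor's theorem, Eqs. (5) and (6), and the monotonicity of $\Lambda$,
$$k\big(\bar w(S_a)-\bar w(S_a+\tau)\big)\ge e^{-\Lambda(t)}\Big(\mu p_i+\frac\delta2-\frac5{2k}\Big)\ge\mu w_i(S_a).\qquad□$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $\mu\in(0,1]$ and $m\ge1$,*
$$R_m(\mu)\le1-e^{-\mu}-\frac{c\,\mu^3}{\ln^2(2m)}.$$
*The bound holds already on partition matroids of rank $O(\mu^{-3}\ln^2(2m))$.*

*Proof.* Apply Lemma 4 to the predictors of Lemma 3, and then apply Lemma 1. □

**Remark 2.** *Property (T2) compares the decoy with the hidden item on each $S_a$ separately. For exact steps, Theorem 2 therefore holds with the same proof when the score is any nondecreasing function of the $m$ marginal gains, such as their minimum or median.*

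## 5 Block Steps

We next show that $1-e^{-\mu}$ is the correct limit as the width grows. Algorithm 1 uses the block potential of Buchbinder and Feldman [2024], which builds on that of Filmus and Ward [2014]. We adjust its coefficients to $\mu$ and replace improving swaps by random swaps, so that no answer has to be verified.

For blocks $C_1,\dots,C_\ell$ and $J\subseteq[\ell]$, write $C_J=\bigcup_{c\in J}C_c$. Let $\bar f_r$ be the average of $f(C_J)$ over $|J|=r$. With $\beta=1+\mu/\ell$, define
$$g=\sum_{r=1}^\ell\frac{\beta^{r-1}}r\bar f_r,\qquad\sigma(v)=\frac1\ell\sum_{r=1}^\ell\beta^{r-1}\binom\ell r^{-1}\sum_{|J|=r}f_{C_J}(v).\tag{7}$$
We use the following exchange theorem [Brualdi, 1969]: for bases $A$ and $B$, there is a bijection $h:A\to B$ that fixes $A\cap B$ and makes every $(B\setminus h(v))\cup v$ a basis.

**Algorithm 1** STOCHASTIC-BLOCK-GREEDY

**Input:** a matroid of rank $k$, the mean $\mu$, and integers $\ell,T\ge1$
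**Output:** a basis
**Process:**

1. Partition any basis $B$ into blocks $C_1,\dots,C_\ell$. Draw $N$ uniformly from $\{0,\dots,T-1\}$.
2. Repeat $N$ times:
   - Let $\sigma$ be as in Eq. (7), and let $A=\emptyset$.
   - While $|A|<k$, add to $A$ the answer of a step with score $\sigma$ and candidates $\{v\notin A:A\cup v\in\mathcal I\}$.
   - Take an exchange bijection $h:A\to B$. Draw $v\in A$ and $c\in[\ell]$ uniformly and independently.
   - Remove $h(v)$ from its block, add $v$ to $C_c$, and let $B=C_{[\ell]}$.
3. Return $B$.

**Lemma 5.** *Given the current blocks, one iteration changes $g$ to $g'$ with*
$$k\,\mathbb E[g'-g]\ge(\beta^\ell-1)\,OPT-\beta^\ell f(B).$$

*Proof.* Let $S^*$ be an optimal basis. When $|A|=j-1$, one of the $j$ highest-scoring items of $S^*$ is a candidate, by the augmentation property. So the $j$-th answer has expected score at least $\mu$ times the $j$-th highest score in $S^*$. By submodularity and monotonicity,
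$$\mathbb E\sum_{v\in A}\sigma(v)\ge\mu\sum_{v\in S^*}\sigma(v)\ge\frac\mu\ell\sum_{r=1}^\ell\beta^{r-1}(OPT-\bar f_r).$$

The swap changes $f(C_J)$ by at least
$$\mathbf 1[c\in J]\,f_{C_J}(v)-\big(f(C_J)-f(C_J\setminus h(v))\big).$$
Here $c\in J$ has probability $|J|/\ell$, and $h(v)$ is uniform in $B$. Submodularity also gives
$$\sum_{u\in B}\big(f(C_J)-f(C_J\setminus u)\big)\le\sum_{c\in J}\big(f(C_J)-f(C_{J\setminus c})\big).$$
The right side has average $r(\bar f_r-\bar f_{r-1})$ over $|J|=r$. Hence
$$k\,\mathbb E[g'-g]\ge\sum_{r=1}^\ell\beta^{r-1}\Big(\frac\mu\ell\,OPT-\beta\bar f_r+\bar f_{r-1}\Big).$$
The sum telescopes, with $\bar f_0=0$ and $\bar f_\ell=f(B)$. □

**Theorem 3.** *On every matroid, Algorithm 1 uses at most $kT$ $\ell$-block steps of width $2^\ell-1$ and no value queries. It returns a basis $B$ with*
$$\mathbb E[f(B)]\ge\Big(1-e^{-\mu}-\frac{\mu^2}{2\ell}-\frac{k(1+\ln\ell)}T\Big)\cdot OPT.$$

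*Proof.* We always have $0\le g\le\beta^\ell(1+\ln\ell)\,OPT$. Averaging Lemma 5 over $T$ iterations gives the ratio $1-\beta^{-\ell}-k(1+\ln\ell)/T$. Finally, $\beta^{-\ell}\le e^{-\mu+\mu^2/(2\ell)}\le e^{-\mu}+\mu^2/(2\ell)$. □

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $\mu\in(0,1]$ and $\ell\ge1$,*
$$\frac{c\mu^3}\ell\le1-e^{-\mu}-R^{\rm blk}_\ell(\mu)\le\frac{\mu^2}{2\ell}.$$

*Proof.* The right inequality follows from Theorem 3. For the left one, we supply linear predictors to Lemma 4.

In a partition matroid, the blocks occupy disjoint sets of parts $A_1,\dots,A_\ell$. Put $s_c=|A_c|/k$ and $s_0=1/(3\ell)$, and define
$$H(y)=\sum_{c=1}^\ell\frac{\sum_{j\in A_c}y_j}{\max\{s_c,s_0\}}\,\big(\mathbf 1_{A_c}-s_c\mathbf 1\big).$$
This is a $9\ell$-predictor, and there are finitely many such maps for each $k$. For the profile $y$ of $C_J$, we have $t=\sum_{c\in J}s_c\le1$ and
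$$\langle y,H(y)\rangle=(1-t)\sum_{c\in J}\frac{s_c^2}{\max\{s_c,s_0\}}\ge(1-t)\Big(t-\frac{\ell s_0}4\Big)\ge t(1-t)-\frac1{12}.$$
So $H$ fits every union of blocks, and Lemmas 4 and 1 apply. □

**Remark 3.** *For $\mu=1$, the ratio $1-\beta^{-\ell}$ is that of Buchbinder and Feldman [2024]. Theorem 4 shows that its error of order $1/\ell$ cannot be improved using $\ell$-block steps, whatever the weights, the changes of partition, or the search strategy.*

## 6 Applications of the Bounds

Theorem 2, together with Theorem 3 for $\ell=\lfloor\log_2(m+1)\rfloor$, tells us how rich a greedy subroutine must be.

**Corollary 1.** *For fixed $\mu$ and $\varepsilon\to0$, the least width that permits the ratio $1-e^{-\mu}-\varepsilon$ on all matroids lies between $2^{\Omega(1/\sqrt\varepsilon)}$ and $2^{O(1/\varepsilon)}$.*

The bounds also apply to value-oracle algorithms that scan the ground set and keep only the winner of each scan, since such a scan is one exact step.

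Theorem 1 covers random-order greedy, residual random greedy [Buchbinder *et al.*, 2014] and best-swap local search. It also covers any combination of them that uses $o(n)$ scans, followed by exact optimization over the items found. Indeed, the proof of Lemma 1 is unaffected by extra evaluations on revealed items.

Theorem 2 covers best-swap local search on any potential that is a nonnegative combination of $m$ values of $f$. It also covers continuous greedy when each direction is chosen from $m$ sampled sets shared by all items. Although $\mathrm{poly}(k,1/\varepsilon)$ samples estimate the gain of any fixed item, they do not suffice to choose an item from an arbitrarily large ground set. The winner of the scan can be a decoy tailored to those samples. The usual analysis avoids this by letting the sample size grow with $n$.

## 7 Conclusion

Greedy steps of mean quality $\mu$ give $1-e^{-\mu}$ under a size constraint. Under a partition constraint, no algorithm with a sublinear number of bounded-width steps and value queries does so, and approaching this ratio requires exponentially large width.

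Two quantitative questions remain open. For general steps and fixed $\mu$, we have placed the loss only between the orders $1/\ln^2m$ and $1/\ln m$. For exact ordinary steps on partition matroids, the optimal ratio lies between $0.5096$ and $0.618$.
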